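\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title[Prophet Inequalities for Optimal Execution]{Sharp Prophet Inequalities for Optimal Execution with Uncertain Power-Law Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much a risk-neutral seller loses by not knowing future liquidity. Market impact is a power $p>1$ of the selling speed. Its coefficient is driven by trading volumes that are independent across periods, have arbitrary laws, and are revealed one period at a time. In Kato's Black--Scholes-type model with non-positive expected return, knowing all volumes in advance multiplies the optimal expected proceeds by at most $2^{1/p}$, up to an explicit error that vanishes for unlimited holdings. This constant is optimal. In the Almgren--Chriss model with a terminal penalty, we find the exact closed region of possible costs with and without foresight. Both results follow from one inequality for sums of independent random variables. For identically distributed volumes, and a martingale unaffected price in Kato's model, the normalized cost without foresight is at most a constant times the cost with foresight raised to the power $1-1/e$. Gamma volumes show that no larger exponent works for all numbers of periods. For L\'evy volume we also give an integral test that decides whether uncertainty changes the order of the cost of small sales.
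\end{abstract}

\maketitle

\section{Introduction and the Model}\label{sec_intro}

Ishitani and Kato \cite{IK1,IK2} added noise to the market impact (MI) term of Kato's execution model \cite{Kato}. They compared the noisy market with one in which the noise is replaced by its mean, and concluded that the noise favors a risk-neutral trader. At the end of \cite{IK2} they proposed to study MI whose uncertainty comes from trading volume, and MI that changes with the time of day. We treat both features here, and we measure uncertainty against a different benchmark. We keep the market fixed and ask how much better a trader could do if all future liquidity were known in advance.

We begin with the model. Fix an integer $n\geq1$ and a number $p>1$, and put
\[
q=\frac{p}{p-1},\qquad \delta=p-1,\qquad g(\zeta)=\frac{\zeta^p}{p}.
\]
Let $Y_1,\dots,Y_n$ be independent random variables with values in $[0,\infty)$. Their laws are arbitrary and may differ. Write $M=Y_1+\dots+Y_n$, assume $P(M>0)>0$, and set
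\[
v_r=nY_k\quad\text{for } r\in I_k:=[(k-1)/n,\,k/n).
\]
Let $B$ be an independent Brownian motion. We work on the canonical product space, with the filtrations
\[
\mathcal F_r=\sigma\{B_u,v_u;\,u\leq r\},\qquad
\mathcal F^*_r=\mathcal F_r\vee\sigma\{Y_1,\dots,Y_n\}.
\]
For $\varphi\in(0,\infty]$, let $\mathcal A(\varphi)$ be the set of $(\mathcal F_r)_r$-progressive processes $\zeta\geq0$ that vanish where $v=0$ and satisfy $\int_0^1\zeta_r\,dr\leq\varphi$. Define $\mathcal A^*(\varphi)$ in the same way from $(\mathcal F_r^*)_r$. The two value functions are
\begin{equation}\label{def_V}
V(\varphi,s)=\sup_{\zeta\in\mathcal A(\varphi)}\E[W_1],\qquad
V^*(\varphi,s)=\sup_{\zeta\in\mathcal A^*(\varphi)}\E[W_1],
\end{equation}
subject to
\begin{equation}\label{SDE}
\begin{aligned}
dW_r&=\zeta_rS_r\,dr,\qquad d\varphi_r=-\zeta_r\,dr,\\
dX_r&=\sigma\,dB_r-\mu\,dr-v_r\,g(\zeta_r/v_r)\,dr,\qquad S_r=\exp(X_r),
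\end{aligned}
\end{equation}
and $(W_0,\varphi_0,S_0)=(0,\varphi,s)$ with $s>0$. Here $\mu$ and $\sigma$ are constants such that $\tilde\mu:=\mu-\sigma^2/2\geq0$. Explicitly,
\[
S_r=s\exp(\sigma B_r-\mu r-\Lambda_r/p),\qquad
\Lambda_r=\int_0^r\zeta_u^pv_u^{-\delta}\,du\in[0,\infty],
\]
where the integrand is $0$ if $v_u=0$.

In financial terms, $W_r$ is the trader's cash, $\varphi_r$ the shares still held, $S_r$ the price and $\zeta_r$ the selling speed. The market trades $Y_k$ shares in period $k$, and each unit of market volume lowers the log-price by $g$ of the trader's participation rate. The factor $1/p$ in $g$ only fixes the unit of volume. An \emph{adaptive} trader, with value $V$, learns $Y_k$ when period $k$ begins. The \emph{prophet}, with value $V^*$, knows all volumes at time $0$ but does not foresee $B$.

If the volumes are positive, the MI term in \eqref{SDE} equals $g(\zeta_r)\,dL_r$, where $L$ has slope $(nY_k)^{-\delta}$ on $I_k$. So \eqref{SDE} is the system of \cite[Section 5]{IK2}, with the subordinator replaced by a piecewise linear process whose slopes are arbitrary independent positive variables. This change matters, because the current slope is observable and the jumps of a subordinator are not predictable. Remark \ref{rem_noise} covers a market with both kinds of noise.

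We prove three comparisons between the two traders. Each is uniform in $n$ and in the laws of the volumes.
\begin{enumerate}
\item The ratio $V^*/V$ is at most $2^{1/p}$, plus a term that vanishes when the holdings are unlimited. For the log-quadratic MI of \cite{IK2} the constant is $\sqrt2$. It cannot be lowered.
\item In the volume-dependent Almgren--Chriss model with a terminal penalty, we determine the closure of the set of possible pairs of optimal costs. This holds for every order size and every penalty.
\item When $\tilde\mu=0$, the adaptive trader's relative shortfall is at most a constant times the square root of the prophet's. For identically distributed volumes the exponent improves from $1/2$ to $1-1/e$. Both exponents are optimal, and Gamma laws are extremal for the second.
\end{enumerate}

Optimal strategies under stochastic liquidity have been characterized in broad settings \cite{AJK,GHS}. For random volume, Kato \cite{KatoVWAP} showed that the best anticipating strategy in the Almgren--Chriss model \cite{AC} is the exact volume-weighted average price (VWAP) strategy, which cannot be implemented. He treated the Black--Scholes setting in \cite{Kato2016}, and in \cite{KatoAC} he examined the gap between adaptive and anticipating costs by formal expansions and simulation. Our results give the worst case of this gap for independent volumes.

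Comparisons with a prophet originate in optimal stopping. The factor $2$ is due to Krengel, Sucheston and Garling \cite{KS}. The region of possible values for bounded variables is due to Hill and Kertz \cite{HK,Hill}, and its i.i.d.\ version to Kertz \cite{Kertz}. The first two of these are the limits of our inequalities as $p\downarrow1$. The closest work on divisible quantities is \cite{QRVW,QVW}. It studies the same additive monomial costs as our Section \ref{sec_SO} and obtains cost ratios that depend on the number of stages and on restrictions on the coefficients. See \cite{LM} for distribution-dependent ratios in cost-minimizing stopping. We have not found the constant $2^{1/p}$, the region in Theorem \ref{th_region}, or the underlying Theorem \ref{th_key} in earlier work.

Section \ref{sec_value} compares the value functions, and Section \ref{sec_SO} treats the Almgren--Chriss cost. Section \ref{sec_cost} returns to \eqref{SDE} and studies the shortfall, including its limit for L\'evy volume. The extremal examples are in Section \ref{sec_examples}, and open questions in Section \ref{sec_conclusion}. The proofs are collected in Section \ref{sec_proofs}. We write $f\asymp h$ if $f/h$ stays between two positive constants.

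\section{Comparison of Value Functions}\label{sec_value}

Our first result bounds the value of foresight in terms of proceeds.

\begin{theorem}\label{th_main}\
\begin{itemize}
\item[(i)] For every $\varphi\in(0,\infty)$,
\begin{equation}\label{main_ineq}
1\leq\frac{V^*(\varphi,s)}{V(\varphi,s)}\leq 2^{1/p}+(q+1)e^{\tilde\mu}\,\frac{V^*(\varphi,s)}{\varphi s}.
\end{equation}
\item[(ii)] If $\varphi=\infty$, or more generally if
\begin{equation}\label{large}
\varphi\geq qe^{\tilde\mu}\sum_{k=1}^nY_k^{1/q}\quad\text{a.s.},
\end{equation}
then $V^*(\varphi,s)\leq2^{1/p}\,V(\varphi,s)$.
\item[(iii)] For each $n\geq2$, the constant $2^{1/p}$ cannot be lowered in \textup{(i)} or \textup{(ii)}, even for bounded volumes and finite holdings.
\end{itemize}
\end{theorem}

Since $V^*\leq\varphi s$, the right side of \eqref{main_ineq} is bounded in terms of $p$ and $\tilde\mu$ alone. Its second term is small when MI consumes most of the book value of the position. Condition \eqref{large} is a random-volume version of the large-holdings regime of \cite[Section 5.2]{Kato}. There both problems can be solved explicitly. Put
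\[
\tilde Y_k=\int_{I_k}e^{-q\tilde\mu r}v_r\,dr,
\]
which is a deterministic multiple of $Y_k$.

\begin{proposition}\label{prop_explicit}
Assume \eqref{large} and $\E[Y_k^{1/q}]<\infty$ for all $k$. Then
\[
V^*(\varphi,s)=s\,\E\big[(\tilde Y_1+\dots+\tilde Y_n)^{1/q}\big],\qquad V(\varphi,s)=sz_1,
\]
where $z_{n+1}=0$ and $z_k=\E[(\tilde Y_k+z_{k+1}^q)^{1/q}]$.
\end{proposition}

Thus the prophet uses the actual future volume, while the adaptive trader replaces it at each step by a certainty equivalent. The next theorem bounds the total effect of these replacements. It is the main mathematical step of the paper.

\begin{theorem}\label{th_key}
Let $Y_1,\dots,Y_n$ be any independent random variables with values in $[0,\infty)$, and let $M$ be their sum.
\begin{itemize}
\item[(i)] Let $\Phi(y)=\E[e^{-y\xi}]$, where $\xi$ is a random variable with values in $(0,\infty)$. Define $c_1\geq\dots\geq c_{n+1}$ by
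\begin{equation}\label{rec_c}
c_{n+1}=0,\qquad \Phi(c_k)=\E[\Phi(Y_k+c_{k+1})].
\end{equation}
Then
\begin{equation}\label{key1}
\E[\Phi(M)]\geq\Phi(c_1/2)^2.
\end{equation}
\item[(ii)] Assume $\E[Y_k^{1/q}]<\infty$ for all $k$. Given constants $m_k\geq0$, define $z_{n+1}=0$ and $z_k=\E[(Y_k+z_{k+1}^q)^{1/q}]+m_k$. Then
\begin{equation}\label{key2}
\E[M^{1/q}]+\sum_{k=1}^nm_k\leq2^{1/p}z_1.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\
\begin{itemize}
\item[(i)] Take $m_k=0$ and $Y_k=U_k^q$, with $U_k\geq0$ independent and integrable. By backward induction, $z_1$ is the supremum of $\E[\sum_ka_kU_k]$ over weights $a_k=a_k(U_1,\dots,U_k)\geq0$ with $\sum_ka_k^p\leq1$. Hence \eqref{key2} says that
\[
\E\Big[\Big(\sum_kU_k^q\Big)^{1/q}\Big]\leq2^{1/p}\sup_{(a_k)_k}\E\Big[\sum_ka_kU_k\Big].
\]
This is the duality of $\ell^p$ and $\ell^q$ when the dual vector must be chosen sequentially. As $q\to\infty$ the recursion becomes $z_k=\E[U_k\vee z_{k+1}]$, and we recover the inequality of \cite{KS}.
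\item[(ii)] Independence cannot be dropped. Let $\tilde\mu=0$, $s=1$, $\varphi=\infty$ and $Y_k=\varepsilon^{-kq}1_{A_k}$, where $A_1\supset\dots\supset A_n$ and $P(A_k)=\varepsilon^k$. Lemmas \ref{lem_B} and \ref{lem_interval} below do not use independence of the volumes, and give $V^*=\E[M^{1/q}]\geq n(1-\varepsilon)$. For an adaptive strategy that ignores $B$, the decrease of $e^{-\Lambda}$ over $I_k$ is a constant $e_k$ on $A_k$, and $\sum_ke_k\leq1$. By \eqref{holder} its expected proceeds are at most $\sum_ke_k^{1/p}\leq n^{1/q}$. So $V^*/V\geq(1-\varepsilon)n^{1/p}$.
\end{itemize}
\end{remark}

\section{Penalized Sell-Off Condition}\label{sec_SO}

In the volume-dependent Almgren--Chriss model, the temporary MI is proportional to $(\zeta_r/v_r)^\delta$. Minimizing the expected cost of a complete liquidation then amounts to minimizing $\E[\Lambda_1]$; see \cite{KatoVWAP,KatoAC}. As is common, we relax the condition $\varphi_1=0$ to a penalty, which we write as $b^{-\delta}\varphi_1^p$ with $b>0$. This is the cost of selling the remaining shares in a closing session of known volume $b$. For $\varphi\in(0,\infty)$, define
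\begin{equation}\label{def_J}
J(b)=\frac{b^\delta}{\varphi^p}\inf_{\zeta\in\mathcal A(\varphi)}\E\big[\Lambda_1+b^{-\delta}\varphi_1^p\big],
\end{equation}
and define $J^*(b)$ by using $\mathcal A^*(\varphi)$. By homogeneity, neither depends on $\varphi$. The normalization gives cost $1$ to a trader who waits for the close.

\begin{proposition}\label{prop_J}
Let $\Phi(y)=(1+y/b)^{-\delta}$ and define $(c_k)_k$ by \eqref{rec_c}. Then
\[
J(b)=\Phi(c_1),\qquad J^*(b)=\E[\Phi(M)].
\]
\end{proposition}

This is the standard dynamic program for monomial costs; compare \cite{QVW}. Together with Theorem \ref{th_key}, it shows exactly how far apart the two costs can be.

\begin{theorem}\label{th_region}
For every $b>0$,
\begin{equation}\label{region}
\left(\frac{2}{1+J(b)^{-1/\delta}}\right)^{2\delta}\leq J^*(b)\leq J(b).
\end{equation}
Conversely, fix $n\geq2$ and $b>0$. Every pair in $(0,1]^2$ that satisfies these two inequalities is a limit of pairs $(J(b),J^*(b))$ generated by independent bounded volumes.
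\end{theorem}

In particular, $J\leq\sqrt{J^*}$. For $p=2$, which is the case of linear temporary MI, the sharp bound reads
\[
J\leq\frac{\sqrt{J^*}}{2-\sqrt{J^*}}.
\]
Maximizing $x-4x^2/(1+x)^2$ shows that foresight then saves at most the fraction $(5\sqrt5-11)/2\approx0.09$ of the cost of waiting. The ratio $J/J^*$, however, is unbounded. As $p\downarrow1$, \eqref{region} becomes $J^2\leq J^*\leq J$, which is the region of \cite{Hill} written for costs.

A better exponent holds when the market is homogeneous in time. Put
\[
\theta_n=1-(1-1/n)^n,
\]
so that $\theta_n$ decreases to $1-1/e$.

\begin{theorem}\label{th_iid}
If $Y_1,\dots,Y_n$ are identically distributed, then for every $b>0$,
\[
J(b)\leq J^*(b)^{\theta_n}\leq J^*(b)^{1-1/e}.
\]
For each $n\geq2$ there is a common Gamma law of the $Y_k$ such that $J(b)/J^*(b)^\theta\to\infty$ as $b\downarrow0$, for every $\theta>\theta_n$.
\end{theorem}

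\section{Effect of Uncertainty in MI on the Liquidation Cost}\label{sec_cost}

We return to the model \eqref{SDE}. For a small order, both traders receive nearly the book value $\varphi s$ unless liquidity fails, and the informative quantity is the part that they lose. Throughout this section we assume $\tilde\mu=0$, so that the unaffected price is a martingale. Define the relative shortfalls
\[
C(\varphi)=1-\frac{V(\varphi,s)}{\varphi s},\qquad C^*(\varphi)=1-\frac{V^*(\varphi,s)}{\varphi s}.
\]
They do not depend on $s$. The total MI cost of \cite{IK2} is $-\log(1-C(\varphi))$.

\begin{theorem}\label{th_cost}
Let $\tilde\mu=0$, $\varphi\in(0,\infty)$ and $K=4p(2^p+1)$.
\begin{itemize}
\item[(i)] We have $K^{-1}J(\varphi^q)\leq C(\varphi)\leq KJ(\varphi^q)$, and likewise for $C^*$ and $J^*$.
\item[(ii)] We have $C(\varphi)\leq K^2\,C^*(\varphi)^{1/2}$.
\item[(iii)] If the volumes are identically distributed, then $C(\varphi)\leq K^2\,C^*(\varphi)^{\theta_n}$.
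\end{itemize}
For $n\geq2$, neither exponent can be increased, even if $K^2$ is replaced by a constant depending on $n$ and $p$.
\end{theorem}

Next we shorten the periods, as is done in \cite{IK1}. Let the cumulative volume $(M_t)_t$ be a nonzero subordinator with $\E[e^{-\lambda M_t}]=e^{-t\Psi(\lambda)}$, and take $Y_k=M_{k/n}-M_{(k-1)/n}$. Write $J_n$ and $C_n$ to show the dependence on $n$, and put $C_\infty=\limsup_nC_n$. All statements about $C_\infty$ also hold for $\liminf_nC_n$. Let $G$ have the Gamma law with shape $\delta$ and scale $1$, and set
\[
H(y)=\E[\Psi(G/y)],\qquad y>0.
\]

\begin{theorem}\label{th_levy}
Let $\tilde\mu=0$ and let the volume be generated by a subordinator as above. Define $y(b)>b$ by
\begin{equation}\label{def_y}
\delta\int_b^{y(b)}\frac{dy}{yH(y)}=1.
\end{equation}
Then $J_n(b)\to(b/y(b))^\delta$ as $n\to\infty$, and $C_\infty(\varphi)\asymp\varphi^p\,y(\varphi^q)^{-\delta}$. Moreover, $C_\infty(\varphi)\asymp\varphi^p$ as $\varphi\downarrow0$ if and only if
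\begin{equation}\label{test}
\int_1^\infty\frac{d\lambda}{\lambda\Psi(\lambda)}<\infty.
\end{equation}
If \eqref{test} fails, then $C_\infty(\varphi)/\varphi^p\to\infty$. For the prophet, $C^*(\varphi)\asymp\varphi^p$ as $\varphi\downarrow0$ if and only if $\E[M_1^{-\delta}]<\infty$.
\end{theorem}

The order $\varphi^p$ is that of a market with deterministic volume. Condition \eqref{test} holds for stable subordinators and for subordinators with positive drift. It fails for the Gamma process, which we examine in Section \ref{sec_gamma}.

\begin{remark}\label{rem_noise}
Suppose that the MI term is $v_rg(\zeta_r/v_r)\,dL_r$. Here $L$ is an independent subordinator as in \cite{IK2}, with drift $\gamma>0$ and mean $\tilde\gamma=\E[L_1]<\infty$, and neither trader foresees $L$. Then each shortfall changes by a factor between $1\wedge\gamma$ and $1\vee\tilde\gamma$. For the lower bound, use $dL_r\geq\gamma\,dr$, freeze the path of $L$, and apply $1-e^{-\gamma x}\geq(1\wedge\gamma)(1-e^{-x})$ in \eqref{def_D} below. For the upper bound, use strategies that ignore $L$, the Jensen inequality, and $1-e^{-\tilde\gamma x}\leq(1\vee\tilde\gamma)(1-e^{-x})$. So the estimates on $C$ and $C^*$ in this section remain true with other constants.
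\end{remark}

\section{Examples}\label{sec_examples}

\subsection{A Known Period \& a Burst of Liquidity}\label{sec_two}

Two periods suffice for the extremal cases of Theorems \ref{th_main} and \ref{th_region}. In both examples, $Y_k=0$ for $k\geq3$.

First let $\tilde Y_1=1$, and let $\tilde Y_2$ equal $\varepsilon^{-q}$ with probability $\varepsilon$ and $0$ otherwise. For all large $\varphi$, Proposition \ref{prop_explicit} gives
\[
V(\varphi,s)=2^{1/q}s,\qquad V^*(\varphi,s)=\big(1-\varepsilon+(1+\varepsilon^q)^{1/q}\big)s.
\]
The ratio tends to $2^{1/p}$ as $\varepsilon\downarrow0$. For fixed $\varepsilon$, the last term of \eqref{main_ineq} tends to $0$ as $\varphi\to\infty$. This proves Theorem \ref{th_main}(iii). The adaptive trader must keep the price high for a burst that rarely comes, while the prophet knows which period to use.

Next let $\Phi(y)=(1+y/b)^{-\delta}$ and $0<d\leq c/2$. Take $Y_1=d$, and let $Y_2$ equal $0$ with probability $\Phi(c-d)$ and $N$ otherwise. As $N\to\infty$ we have $c_2\to c-d$ and $c_1\to c$ in \eqref{rec_c}. Hence
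\[
(J(b),J^*(b))\longrightarrow\big(\Phi(c),\,\Phi(d)\Phi(c-d)\big).
\]
As $d$ runs from $0$ to $c/2$, the second coordinate moves continuously from $\Phi(c)$ to $\Phi(c/2)^2$. Since
\begin{equation}\label{half}
\Phi(c/2)=\left(\frac{2}{1+\Phi(c)^{-1/\delta}}\right)^\delta,
\end{equation}
these limits are dense in the region \eqref{region}. This proves the converse part of Theorem \ref{th_region}.

\subsection{Power Impact \& Gamma Volume}\label{sec_gamma}

The Gamma process is the noise in the examples of \cite{IK2}, and it underlies the volume model of Frei and Westray \cite{FW}. Let $M_t$ have the Gamma law with shape $\alpha_1t$ and scale $\beta_1$, so that
\[
\Psi(\lambda)=\alpha_1\log(1+\beta_1\lambda).
\]
For comparison we add a third trader, who fixes a participation rate $a>0$ in advance and sells at speed $av_r$ until the shares or the time run out. Let $C^{\mathrm{fix}}(\varphi)$ be the infimum over $a$ of this trader's expected relative shortfall.

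\begin{theorem}\label{th_gamma}
Let $\tilde\mu=0$, let the volume be the Gamma process above, and put $\rho=\alpha_1/\delta$. As $\varphi\downarrow0$,
\begin{align*}
C^{\mathrm{fix}}(\varphi)&\asymp\varphi^{p\rho/(1+\rho)},\\
C_\infty(\varphi)&\asymp\varphi^{p(1-e^{-\rho})},\\
C_n(\varphi)&\asymp\varphi^{p(1-(1-\rho/n)^n)}\quad\text{for each fixed } n>\rho,\\
C^*(\varphi)&\asymp\begin{cases}\varphi^{p(\rho\wedge1)}&(\rho\neq1),\\ \varphi^p\log(1/\varphi)&(\rho=1).\end{cases}
\end{align*}
\end{theorem}

Here information changes the exponent of the cost. At $\rho=1$, the exponents of $C^{\mathrm{fix}}$, $C_\infty$ and $C^*$ are in the proportion $1/2:(1-1/e):1$, and the exponent of $C_n$ is $p\theta_n$. So this Gamma law attains the worst exponent allowed by Theorem \ref{th_cost}(iii).

There is also a consequence for the strict sell-off condition. If $1<\rho<n$, then $b^{-\delta}J_n(b)\to\infty$ as $b\downarrow0$. By \eqref{def_J}, every adaptive strategy with $\varphi_1=0$ then has $\E[\Lambda_1]=\infty$. The exact VWAP strategy $\zeta_r=\varphi v_r/M$ has the finite cost $\varphi^p\E[M^{-\delta}]$.

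\section{Concluding Remarks}\label{sec_conclusion}

For power-law MI and independent volumes, uncertainty about liquidity acts differently on large and small orders. On a very large order it costs at most the factor $2^{1/p}$ in proceeds, whatever the laws of the volumes. On a small order it can change the power law of the cost. The exponent can be halved in general, and multiplied by $1-1/e$ in a time-homogeneous market, but not by less.

Some questions remain open. We do not know whether the second term of \eqref{main_ineq} can be removed for all finite holdings. For the model \eqref{SDE} we have therefore found the sharp constant at one end of the range and the sharp exponents at the other, while the whole region is known only for the cost \eqref{def_J}. We have not found the best constant in Theorem \ref{th_main} for identically distributed volumes. Risk aversion and weakly dependent volumes would need further ideas, since the one-dimensional recursions used here would be lost.

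\section{Proofs}\label{sec_proofs}

We start with two lemmas on the control problem. For a strategy $\zeta$, put
\[
\mathcal R(\zeta)=\int_0^1\zeta_r\,e^{-\tilde\mu r-\Lambda_r/p}\,dr.
\]

\begin{lemma}\label{lem_B}
The value $V(\varphi,s)/s$ is the supremum of $\E[\mathcal R(\zeta)]$ over those $\zeta\in\mathcal A(\varphi)$ that do not depend on $B$. The same holds for $V^*$ and $\mathcal A^*(\varphi)$. The infima defining $J$ and $J^*$ can also be restricted to such strategies.
\end{lemma}

\begin{proof}
The process $Z_r=\exp(\sigma B_r-\sigma^2r/2)$ is a martingale in both filtrations. By the Tonelli theorem, $\E[W_1]=s\,\E[Z_1\mathcal R(\zeta)]$. Freezing the path of $B$ in $\zeta$ gives a strategy of the same class that depends only on the volumes. Since $B$ is independent of the volumes and $\E[Z_1]=1$, it follows that $\E[W_1]/s$ is at most the stated supremum. If $\zeta$ does not depend on $B$, then $\E[W_1]=s\,\E[\mathcal R(\zeta)]$. The same freezing argument applies to $J$ and $J^*$.
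\end{proof}

From now on $s=1$, and strategies do not depend on $B$.

Fix a volume path and an interval $I=[t_0,t_1)$. A \emph{plan} on $I$ is a measurable function $\zeta\geq0$ on $I$ that vanishes where $v=0$. Put $\Lambda^I_r=\int_{t_0}^r\zeta_u^pv_u^{-\delta}du$. The revenue, price factor and size of the plan are
\[
R=\int_I\zeta_re^{-\tilde\mu r-\Lambda^I_r/p}\,dr,\qquad
\kappa=e^{-\Lambda^I_{t_1}/p},\qquad x=\int_I\zeta_r\,dr.
\]
If $(R_k,\kappa_k)$ belongs to the restriction of a strategy to $I_k$, then
\begin{equation}\label{decomp}
\mathcal R(\zeta)=\sum_{k=1}^n\kappa_1\cdots\kappa_{k-1}R_k.
\end{equation}

\begin{lemma}\label{lem_interval}
Let $y=\int_Ie^{-q\tilde\mu r}v_r\,dr$ and $z\geq0$. For every plan and every Borel set $A\subset I$,
\begin{equation}\label{holder}
\int_A\zeta_re^{-\tilde\mu r-\Lambda^I_r/p}\,dr\leq\Big(\int_Ae^{-q\tilde\mu r}v_r\,dr\Big)^{1/q}(1-\kappa^p)^{1/p}.
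\end{equation}
Moreover, $R+\kappa z\leq(y+z^q)^{1/q}$. Equality holds for the plan given on $\{v>0\}$ by
\begin{equation}\label{plan}
\zeta_r=v_re^{-(q-1)\tilde\mu r}(Q_r+z^q)^{-1/p},\qquad Q_r=\int_r^{t_1}e^{-q\tilde\mu u}v_u\,du,
\end{equation}
and this plan has size $x\leq qe^{\tilde\mu}y^{1/q}$.
\end{lemma}

For constant volume and $z=0$, \eqref{plan} is the large-holdings strategy of \cite{Kato,KatoS}.

\begin{proof}
On $\{v>0\}$, the integrand in \eqref{holder} is the product of $e^{-\tilde\mu r}v_r^{1/q}$ and $\zeta_rv_r^{-1/q}e^{-\Lambda^I_r/p}$. The $p$th power of the second factor is $\dot\Lambda^I_re^{-\Lambda^I_r}$, whose integral is at most $1-\kappa^p$. The H\"older inequality gives \eqref{holder}. A second application gives
\[
R+\kappa z\leq y^{1/q}(1-\kappa^p)^{1/p}+z\kappa\leq(y+z^q)^{1/q}.
\]
If $y=0$, the remaining claims are trivial. Otherwise, \eqref{plan} yields $\dot\Lambda^I=-\dot Q/(Q+z^q)$, because $(q-1)p=q$. Thus $e^{-\Lambda_r^I}=(Q_r+z^q)/(y+z^q)$, and
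\[
R=y(y+z^q)^{-1/p},\qquad \kappa z=z^q(y+z^q)^{-1/p}.
\]
These add up to $(y+z^q)^{1/q}$. Finally, $x\leq e^{\tilde\mu}\int_0^yu^{-1/p}du=qe^{\tilde\mu}y^{1/q}$.
\end{proof}

\subsection{Proof of Theorem \ref{th_key}}

We work with the mixing variable $\xi$, because the logarithms of Laplace transforms of independent variables add. Mixtures of exponential utilities were used to study independent risks by Pratt and Zeckhauser \cite{PZ}.

The function $\Phi$ is continuous and strictly decreasing from $1$ to $0$, so \eqref{rec_c} is well defined. For $a\geq0$, put
\[
\ell(a)=-\log\Phi(a),\qquad \E_a[f]=\frac{\E[e^{-a\xi}f(\xi)]}{\Phi(a)}.
\]
For $a>0$, all moments of $\xi$ are finite under $\E_a$, and $\ell'(a)=\E_a[\xi]$.

\begin{lemma}\label{lem_step}
Let $Y$ take values in $[0,\infty)$ and put $\psi(\lambda)=-\log\E[e^{-\lambda Y}]$. Let $0\leq c\leq c'$ satisfy $\Phi(c')=\E[\Phi(Y+c)]$. Then for every $a>0$,
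\begin{equation}\label{step}
\E_a[\psi]\leq\int_c^{c'}\ell'(y\wedge a)\,dy.
\end{equation}
\end{lemma}

\begin{proof}
If $c'=c$, then $Y=0$ a.s.\ and there is nothing to prove. Assume $c'>c$. The function $\psi$ is finite, non-decreasing and concave, with $\psi(0)=0$. In particular it has at most linear growth. Put
\[
\chi(\lambda)=\psi(\lambda)-(c'-c)\lambda.
\]
The hypothesis says that $\E[e^{-c'\xi}]=\E[e^{-c\xi-\psi(\xi)}]$, that is,
\begin{equation}\label{balance}
\E_c\big[e^{-\psi}(e^{\chi}-1)\big]=0.
\end{equation}
So $\chi(\xi)$ either vanishes a.s.\ or takes both signs. Since $\chi$ is concave and $\chi(0)=0$, in either case there is $\lambda_0\in(0,\infty)$ such that
\begin{equation}\label{crossing}
(\xi-\lambda_0)\chi(\xi)\leq0\quad\text{a.s.}
\end{equation}
Because $\psi$ is non-decreasing, \eqref{crossing} implies
\[
e^{\chi(\xi)}-1\leq e^{\psi(\lambda_0)}e^{-\psi(\xi)}\big(e^{\chi(\xi)}-1\big)\quad\text{a.s.}
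\]
With \eqref{balance} this gives $\E_c[e^\chi]\leq1$. Equivalently,
\[
\E\big[e^{\psi(\xi)-c'\xi}\big]\leq\Phi(c).
\]
For any $a>0$, the left side equals $\Phi(a)\E_a[e^{\psi+(a-c')\xi}]$. The Jensen inequality therefore yields
\begin{equation}\label{tangent}
\E_a[\psi]\leq\ell(a)-\ell(c)+(c'-a)\ell'(a).
\end{equation}
We distinguish three cases.

If $c\leq a\leq c'$, then \eqref{tangent} is exactly \eqref{step}.

If $a>c'$, we use that $u\mapsto\E_u[\psi]$ is non-increasing on $(0,\infty)$. Indeed, its derivative is minus the covariance under $\E_u$ of the two non-decreasing functions $\xi$ and $\psi(\xi)$. Applying \eqref{tangent} at $c'$, we get $\E_a[\psi]\leq\E_{c'}[\psi]\leq\ell(c')-\ell(c)$, which is \eqref{step}.

If $a<c$, then \eqref{tangent} at $c$ says that $\E_c[\chi]\leq0$. By \eqref{crossing},
\[
\frac{\Phi(a)}{\Phi(c)}\,\E_a[\chi]=\E_c\big[e^{(c-a)\xi}\chi\big]\leq e^{(c-a)\lambda_0}\E_c[\chi]\leq0.
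\]
Hence $\E_a[\psi]\leq(c'-c)\ell'(a)$, which is again \eqref{step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_key}\textup{(i)}]
If $c_1=0$, then $M=0$ a.s.\ and the claim is trivial. Otherwise let $a=c_1/2$ and $\psi_k(\lambda)=-\log\E[e^{-\lambda Y_k}]$. Summing \eqref{step} over the intervals $[c_{k+1},c_k]$ gives
\[
\sum_{k=1}^n\E_a[\psi_k]\leq\int_0^{2a}\ell'(y\wedge a)\,dy=\ell(a)+a\ell'(a).
\]
By independence and the Jensen inequality,
\begin{align*}
\E[\Phi(M)]&=\E\big[e^{-\sum_k\psi_k(\xi)}\big]=\Phi(a)\,\E_a\big[e^{a\xi-\sum_k\psi_k}\big]\\
&\geq\Phi(a)\exp\Big(a\ell'(a)-\sum_k\E_a[\psi_k]\Big)\geq\Phi(a)^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_key}\textup{(ii)}]
First let all $m_k$ be $0$. We have
\[
y^{1/q}=\int_0^\infty(1-e^{-\lambda y})\,\nu(d\lambda),\qquad \nu(d\lambda)=\frac{\lambda^{-1-1/q}}{q\,\Gamma(1/p)}\,d\lambda.
\]
Let $F_\varepsilon(y)$ be the same integral over $[\varepsilon,\infty)$, and let $N_\varepsilon=\nu([\varepsilon,\infty))<\infty$. Part (i) applies to $\Phi=1-F_\varepsilon/N_\varepsilon$. The recursion becomes $F_\varepsilon(c^\varepsilon_k)=\E[F_\varepsilon(Y_k+c_{k+1}^\varepsilon)]$. Since $(1-u)^2\geq1-2u$, inequality \eqref{key1} gives
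\begin{equation}\label{eps}
\E[F_\varepsilon(M)]\leq2F_\varepsilon(c_1^\varepsilon/2).
\end{equation}
As $\varepsilon\downarrow0$, the functions $F_\varepsilon$ increase to $y^{1/q}$, locally uniformly. If $c^\varepsilon_{k+1}\to z_{k+1}^q$, dominated convergence gives $F_\varepsilon(c_k^\varepsilon)\to z_k$. The $F_\varepsilon$ are increasing and their limit is strictly increasing, so $c^\varepsilon_k\to z_k^q$. By backward induction this holds for all $k$. Passing to the limit in \eqref{eps}, we obtain
\[
\E[M^{1/q}]\leq2(z_1^q/2)^{1/q}=2^{1/p}z_1.
\]

For general $m_k$, insert just before each $Y_k$ a new independent variable. It equals $(m_k/\varepsilon)^q$ on an event of probability $\varepsilon$, and $0$ otherwise. Its step in the recursion is
\[
z\longmapsto(1-\varepsilon)z+(m_k^q+\varepsilon^qz^q)^{1/q},
\]
which tends to $z+m_k$ locally uniformly. The other steps are $1$-Lipschitz in $z$. Hence the value of the enlarged recursion tends to $z_1$. By keeping only the outcomes in which at most one of the new events occurs, we see that the enlarged sum $M'$ satisfies
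\[
\E[(M')^{1/q}]\geq(1-\varepsilon)^n\Big(\E[M^{1/q}]+\sum_km_k\Big).
\]
Apply the first case to the enlarged sequence and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_explicit}}

The formula for $V^*$ is Lemma \ref{lem_interval} with $I=[0,1)$ and $z=0$. The optimal plan has size at most $qe^{\tilde\mu}M^{1/q}$, so it is admissible by \eqref{large}.

For an adaptive strategy, $\kappa_1\cdots\kappa_{k-1}$ is independent of $Y_k$. Lemma \ref{lem_interval} on $I_k$ therefore gives
\[
\E\big[\kappa_1\cdots\kappa_{k-1}(R_k+\kappa_kz_{k+1})\big]\leq z_k\,\E[\kappa_1\cdots\kappa_{k-1}].
\]
Summing over $k$ and using \eqref{decomp}, we get $\E[\mathcal R(\zeta)]\leq z_1$. Equality holds if the trader uses \eqref{plan} with $z=z_{k+1}$ on each $I_k$. This strategy is adaptive, and it is admissible by \eqref{large}. \qed

\subsection{Proof of Theorem \ref{th_main}}

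If $\E[Y_k^{1/q}]=\infty$ for some $k$, then \eqref{large} forces $\varphi=\infty$, and trading in period $k$ alone shows that $V=\infty$. Otherwise, (ii) follows from Proposition \ref{prop_explicit} and Theorem \ref{th_key}(ii). Part (iii) was shown in Section \ref{sec_two}. In (i) the lower bound is clear, and we prove the upper bound in three steps.

\emph{Step 1: a bound for the prophet.} Put $w_0=\varphi/(qe^{\tilde\mu})$. Call period $k$ \emph{large} if $\tilde Y_k^{1/q}>w_0$, and denote this event by $A_k$. Set $Y_k'=\tilde Y_k1_{A_k^c}$. Let $\Pi_k(y)\leq\varphi$ be the supremum of the revenues of plans on $I_k$ of size at most $\varphi$, when $Y_k=y$.

A plan earns at least as much when the volume is increased, so $\Pi_k$ is non-decreasing. At the volume for which $\tilde Y_k^{1/q}=w_0$, the plan \eqref{plan} with $z=0$ has size at most $\varphi$ and earns $w_0$. Hence $\Pi_k(Y_k)\geq w_0$ on $A_k$.

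Apply \eqref{holder} on $I=[0,1)$ to the union of the periods that are not large, and bound the revenue of each large period by $\Pi_k(Y_k)$. This gives
\begin{equation}\label{prophet_bound}
V^*\leq\E\Big[\Big(\sum_kY_k'\Big)^{1/q}\Big]+\sum_k\E[\Pi_k(Y_k)1_{A_k}].
\end{equation}
Define $z_{n+1}=0$ and
\[
m_k=\E\big[(\Pi_k(Y_k)-z_{k+1})^+1_{A_k}\big],\qquad z_k=\E\big[(Y_k'+z_{k+1}^q)^{1/q}\big]+m_k.
\]
Then $z_k\geq z_{k+1}$ and $0<z_1<\infty$. Moreover, $m_k\geq(1-z_1/w_0)\E[\Pi_k(Y_k)1_{A_k}]$. If $z_1<w_0$, then \eqref{prophet_bound} and Theorem \ref{th_key}(ii) yield $(1-z_1/w_0)V^*\leq2^{1/p}z_1$. This inequality is trivial if $z_1\geq w_0$. Thus
\begin{equation}\label{step1}
\frac{V^*}{z_1}\leq2^{1/p}+\frac{qe^{\tilde\mu}V^*}{\varphi}.
\end{equation}

\emph{Step 2: plans for single periods.} Fix $\varepsilon>0$. We choose a plan $\zeta^k$ on $I_k$, depending measurably on $Y_k$ alone, whose revenue, price factor and size satisfy
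\begin{equation}\label{step2}
x_k\leq\varphi,\qquad \E[R_k+\kappa_kz_{k+1}]\geq z_k-\varepsilon.
\end{equation}
On $A_k^c$ we use \eqref{plan} with $z=z_{k+1}$. On $A_k$ we do not trade if $\Pi_k(Y_k)\leq z_{k+1}$. Otherwise we use a plan of size at most $\varphi$ that earns at least $\Pi_k(Y_k)-\varepsilon$. These choices give \eqref{step2}.

The last choice can be made measurably. Multiplying both a plan and the volume by $t\in(0,1]$ multiplies $\Lambda^{I_k}$ by $t$, so $\Pi_k(ty)\geq t\Pi_k(y)$. It therefore suffices to round $Y_k$ down to a fine geometric grid and to pick a nearly optimal plan for each of the countably many grid points.

\emph{Step 3: the constraint on total sales.} Put $u_k=\prod_{j<k}(1-x_j/\varphi)$, and sell at speed $u_k\zeta^k$ on $I_k$. This strategy is adaptive. It is admissible because $\sum_ku_kx_k=\varphi(1-u_{n+1})\leq\varphi$. Multiplying a plan by $u_k\leq1$ reduces its MI, so the new plan has revenue at least $u_kR_k$ and price factor at least $\kappa_k$. By \eqref{decomp} and independence, $V\geq f_1$, where
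\[
f_{n+1}=0,\qquad f_k=\E\big[R_k+\kappa_k(1-x_k/\varphi)f_{k+1}\big].
\]
Let $\beta=(1+e^{\tilde\mu}z_1/\varphi)^{-1}$. The definition of the revenue shows that $\kappa_kx_k\leq e^{\tilde\mu}R_k$. Hence
\begin{align*}
R_k+\kappa_k(1-x_k/\varphi)\beta z_{k+1}
&\geq(1-\beta e^{\tilde\mu}z_1/\varphi)R_k+\beta\kappa_kz_{k+1}\\
&=\beta(R_k+\kappa_kz_{k+1}).
\end{align*}
By \eqref{step2} and backward induction, $f_k\geq\beta z_k-(n+1-k)\varepsilon$. Letting $\varepsilon\downarrow0$ gives $V\geq\beta z_1$, that is,
\[
\frac1V\leq\frac1{z_1}+\frac{e^{\tilde\mu}}{\varphi}.
\]
Multiplying by $V^*$ and using \eqref{step1}, we obtain \eqref{main_ineq}. \qed

\subsection{Proof of Proposition \ref{prop_J}}

Let $I$ be an interval with $\int_Iv_r\,dr=y$, and let $x'\geq0$ and $y'>0$. The H\"older inequality gives
\begin{equation}\label{holder2}
\int_I\zeta_r^pv_r^{-\delta}\,dr+(x')^p(y')^{-\delta}\geq\Big(\int_I\zeta_r\,dr+x'\Big)^p(y+y')^{-\delta},
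\end{equation}
with equality if $\zeta_r=v_rx'/y'$ on $I$. Taking $I=[0,1)$, $x'=\varphi_1$ and $y'=b$ gives $J^*(b)=\E[\Phi(M)]$.

Now put $y_k=b+c_k$. Then \eqref{rec_c} reads
\begin{equation}\label{rec_y}
y_{n+1}=b,\qquad y_k^{-\delta}=\E[(Y_k+y_{k+1})^{-\delta}].
\end{equation}
For an adaptive strategy, $\varphi_{(k-1)/n}$ is independent of $Y_k$. So \eqref{holder2} gives
\[
\E\Big[\int_{I_k}\zeta_r^pv_r^{-\delta}\,dr\Big]+y_{k+1}^{-\delta}\,\E[\varphi_{k/n}^p]\geq y_k^{-\delta}\,\E[\varphi_{(k-1)/n}^p].
\]
Equality holds if the trader sells the fraction $Y_k/(Y_k+y_{k+1})$ of the remaining shares at constant speed on $I_k$. Summing over $k$, we find $J(b)=(b/y_1)^\delta=\Phi(c_1)$. \qed

\subsection{Proofs of Theorems \ref{th_region} and \ref{th_iid}}

We have $(1+y/b)^{-\delta}=\E[e^{-y\xi}]$ with $\xi=G/b$. Theorem \ref{th_key}(i) and Proposition \ref{prop_J} give $J^*(b)\geq\Phi(c_1/2)^2$. By \eqref{half}, this is the first inequality in \eqref{region}. The second follows from $\mathcal A(\varphi)\subset\mathcal A^*(\varphi)$. The converse was shown in Section \ref{sec_two}, so Theorem \ref{th_region} is proved.

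Suppose now that the volumes have a common law, and put $\psi(\lambda)=-\log\E[e^{-\lambda Y_1}]$. For $c\geq0$, the Jensen inequality gives
\[
J^*(b)=\E[e^{-n\psi(\xi)}]\geq\Phi(c)\,\E_c[e^{-n\psi}]\geq\Phi(c)\big(\E_c[e^{-\psi}]\big)^n.
\]
For $c=c_{k+1}$ we have $\E_c[e^{-\psi}]=\Phi(c_k)/\Phi(c_{k+1})$. With $\ell^*=-\log J^*(b)$ and $\ell_k=-\log\Phi(c_k)$, this means that $\ell^*\leq\ell_{k+1}+n(\ell_k-\ell_{k+1})$. Equivalently,
\[
\ell^*-\ell_k\leq(1-1/n)(\ell^*-\ell_{k+1}).
\]
Since $\ell_{n+1}=0$, iteration gives $\ell_1\geq\theta_n\ell^*$. This is the inequality of Theorem \ref{th_iid}.

For its optimality we use Theorem \ref{th_cost}(i) and Theorem \ref{th_gamma}, whose proofs below do not rely on Theorem \ref{th_iid}. For $\rho=1$ and $n\geq2$ they give $J(b)\asymp b^{\delta\theta_n}$ and $J^*(b)\asymp b^\delta\log(1/b)$ as $b\downarrow0$. The last assertion follows. \qed

\subsection{Proof of Theorem \ref{th_cost}}

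By Lemma \ref{lem_B}, $C(\varphi)$ is the infimum of $\E[D(\zeta)]$, where
\begin{equation}\label{def_D}
D(\zeta)=\frac1\varphi\Big(\varphi_1+\int_0^1\zeta_r(1-e^{-\Lambda_r/p})\,dr\Big)\leq1.
\end{equation}
Since $q\delta=p$, the quantity $J(\varphi^q)$ is the infimum of $\E[T(\zeta)]$, where $T(\zeta)=\Lambda_1+(\varphi_1/\varphi)^p$. We compare $D$ and $T$ path by path. The two changes of strategy used below preserve both $\mathcal A(\varphi)$ and $\mathcal A^*(\varphi)$.

Given $\zeta$, let $\zeta'=2\zeta$ as long as $\int_0^r\zeta_u\,du<\varphi/2$, and let $\zeta'=0$ afterwards. If $\zeta$ sells at least $\varphi/2$ shares, then $\zeta'$ sells everything, and $D(\zeta')\leq2^p\Lambda_1$. Otherwise $D(\zeta')\leq1\leq2^p(\varphi_1/\varphi)^p$. In both cases $D(\zeta')\leq2^pT(\zeta)$.

For the reverse bound, let $\zeta''=2\zeta$ as long as both $\int_0^r\zeta_u\,du<\varphi/2$ and $\Lambda_r<1$, and let $\zeta''=0$ afterwards. Let $\tau\leq1$ be the end of this time interval. Since $\Lambda$ is left-continuous, $\Lambda_\tau\leq1$. Under $\zeta$, at least $\varphi/2$ shares are sold after $\tau$ or not at all. Therefore
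\[
D(\zeta)\geq\tfrac12(1-e^{-\Lambda_\tau/p})\geq\frac{\Lambda_\tau}{4p}.
\]
If $\zeta''$ leaves shares unsold, then $\Lambda_r\geq1$ for all $r\in(\tau,1]$, and the same argument gives $D(\zeta)\geq1/(4p)$. Hence
\[
T(\zeta'')\leq2^p\Lambda_\tau+4pD(\zeta)\leq4p(2^p+1)D(\zeta).
\]
This proves (i).

Parts (ii) and (iii) follow from (i), the bound $J\leq\sqrt{J^*}$, and Theorem \ref{th_iid}. By (i), it suffices to check the optimality of the exponents for $J$ and $J^*$. For $\theta_n$ this is part of Theorem \ref{th_iid}. For $1/2$, note that the left side of \eqref{region} is less than $4^\delta J^2$. So Theorem \ref{th_region} provides volumes with $J$ arbitrarily small and $J^*\leq4^\delta J^2$. \qed

\subsection{Proof of Theorem \ref{th_levy}}

The function $\Psi$ is increasing and concave, with $\Psi(0)=0$. Hence
\[
(1\wedge G)\Psi(\lambda)\leq\Psi(G\lambda)\leq(1\vee G)\Psi(\lambda),
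\]
and so $H(y)\asymp\Psi(1/y)$ on $(0,\infty)$. Also, $H$ is positive, continuous and decreasing, so \eqref{def_y} has a unique solution.

Since $(1+Y_k/y)^{-\delta}=\E[e^{-Y_kG/y}\mid Y_k]$ for an independent $G$, the recursion \eqref{rec_y} becomes
\[
\log y_k-\log y_{k+1}=-\frac1\delta\log\E\big[e^{-\Psi(G/y_{k+1})/n}\big]=\frac{H(y_{k+1})}{n\delta}+O(n^{-2}).
\]
For fixed $b$ the error is uniform in $k$, because $0\leq\Psi(G/y_{k+1})\leq\Psi(G/b)$ and $\Psi(G/b)$ is square integrable. Up to this error, we have the Euler scheme with step $1/n$ for
\begin{equation}\label{ode}
\dot\eta(t)=\delta^{-1}H(e^{\eta(t)}),\qquad \eta(0)=\log b.
\end{equation}
The right side is bounded and Lipschitz on $[\log b,\infty)$, since $\lambda\Psi'(\lambda)\leq\Psi(\lambda)$. Thus $y_1\to e^{\eta(1)}$, and $e^{\eta(1)}=y(b)$ by separation of variables. This proves $J_n(b)\to(b/y(b))^\delta$. Theorem \ref{th_cost}(i) then gives the estimate for $C_\infty$.

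As $b\downarrow0$, $y(b)$ decreases to a limit. By \eqref{def_y}, this limit is positive if and only if $\int_0^1dy/(yH(y))<\infty$, which is equivalent to \eqref{test}. Finally, $b^{-\delta}J^*(b)=\E[(b+M_1)^{-\delta}]$ increases to $\E[M_1^{-\delta}]$ as $b\downarrow0$. This gives the statement about the prophet. \qed

\subsection{Proof of Theorem \ref{th_gamma}}

Let $Y$ have the Gamma law with shape $\alpha$ and scale $\beta_1$. Computing $\E[e^{-YG/y}]$ in two ways, we get
\[
h_\alpha(y):=\E[(1+Y/y)^{-\delta}]=y^\delta\,\E[(y+Y)^{-\delta}]=y^\alpha\,\E[(y+\beta_1G)^{-\alpha}].
\]
Near $0$, the densities of $Y$ and $G$ at $u$ are of order $u^{\alpha-1}$ and $u^{\delta-1}$. Hence, as $y\downarrow0$,
\begin{equation}\label{h_asymp}
h_\alpha(y)\asymp y^{\alpha\wedge\delta}\quad(\alpha\neq\delta),\qquad h_\delta(y)\asymp y^\delta\log(1/y).
\end{equation}
We use Theorem \ref{th_cost}(i) with $b=\varphi^q$, so that $b^\delta=\varphi^p$. Since $J^*(b)=h_{\alpha_1}(b)$, the estimate for $C^*$ follows from \eqref{h_asymp}.

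For $n>\rho$, \eqref{rec_y} and \eqref{h_asymp} give
\[
y_k=y_{k+1}\,h_{\alpha_1/n}(y_{k+1})^{-1/\delta}\asymp y_{k+1}^{1-\rho/n}\quad\text{as } y_{k+1}\downarrow0.
\]
By induction, $y_1\asymp b^{(1-\rho/n)^n}$. Since $J_n(b)=(b/y_1)^\delta$, we obtain the estimate for $C_n$.

Equation \eqref{ode} now reads
\[
\dot\eta=-\rho\eta+\rho\,\E[\log(e^\eta+\beta_1G)].
\]
Condition \eqref{test} fails, so $y(b)\to0$ as $b\downarrow0$. Thus $\eta\leq0$ on $[0,1]$ for small $b$. The expectation then lies between the finite numbers $\E[\log(\beta_1G)]$ and $\E[\log(1+\beta_1G)]$. It follows that $\eta(1)=e^{-\rho}\log b+O(1)$, that is, $y(b)\asymp b^{e^{-\rho}}$. Theorem \ref{th_levy} gives the estimate for $C_\infty$.

Finally, consider a fixed participation rate $a$. The sale is complete after the market volume $y=\varphi/a$, and at that point $\Lambda$ equals $\Lambda^\circ=\varphi^py^{-\delta}$. By \eqref{def_D},
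\[
\tfrac12\max\big\{1-e^{-\Lambda^\circ/(2p)},\,1_{\{M\leq y/2\}}\big\}\leq D\leq\Lambda^\circ+1_{\{M<y\}}.
\]
Since $P(M<y)\asymp1\wedge y^{\alpha_1}$, we get $\E[D]\asymp1\wedge(\varphi^py^{-\delta}+y^{\alpha_1})$, uniformly in $y$ and $\varphi$. The two terms balance at $y^{\alpha_1+\delta}=\varphi^p$. So the infimum over $y$ is of order $\varphi^{p\rho/(1+\rho)}$ as $\varphi\downarrow0$. \qed

\end{document}
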